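\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Iteration and Oracle Complexity for Black-Box Non-Smooth Problems: Adaptive Smoothing on Any Convex Set and a $\sqrt d$ Parallel Barrier on $\ell_p$ Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-free methods are compared by two criteria: the number of oracle calls and the number of successive iterations. We study both for convex objectives that are $1$-Lipschitz in the Euclidean norm. On any convex set of Gaussian width $w$, we reach accuracy $\eps$ with $\tilde O(w^2/\eps^2)$ two-point calls arranged in $\tilde O(w/\eps)$ iterations. For stochastic objectives and small $\eps$, this number of calls is optimal on every convex set. The method learns the covariance of its randomized smoothing as it runs. We also prove that on the unit $\ell_p$ ball in $\R^d$, $1\le p\le2$, every method with polynomially many calls needs $\tilde\Omega(\min\{\eps^{-p},\sqrt d\})$ iterations, even with exact subgradients. This was known for $p=2$; for $p=1$ the known exponent was $2/3$. Hence, for all $p\in[1,2]$ and $d\ge\eps^{-2p}$, one method is optimal by both criteria, up to logarithms.
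\end{abstract}

\section{Problem Formulation}
We study the problem
\begin{equation}\label{problem}
f_*=\min_{x\in Q\subset\R^d}\{f(x):=\E_\xi f(x,\xi)\}
\end{equation}
with a two-point zeroth-order oracle. One call takes two points, draws a fresh $\xi$, and returns the two values of $f(\cdot,\xi)$. Each value may carry an adversarial error of size at most $\Delta$, depending on everything generated so far. Deterministic objectives are a special case. Our assumptions are as follows.
\begin{itemize}
\item $Q$ is convex and compact with Euclidean diameter $D>0$, and $f$ is convex on $\R^d$.
\item $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz in the Euclidean norm $\|\cdot\|$, and $\E M(\xi)^2\le M^2$.
\end{itemize}
An \emph{iteration} is a batch of calls chosen before any of them is answered. A method has accuracy $\eps$ if its output $\hat x\in Q$ satisfies $\E f(\hat x)-f_*\le\eps$ on every admissible instance. Its budgets of iterations and calls are denoted by $N$ and $T$.

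Gasnikov et al.\ \cite{source} asked how small $N$ can be when $T$ is optimal, with particular attention to non-Euclidean geometry. (Our $M$ is their $M_2$.) Let $Q$ lie in the $\ell_p$ ball $B_p^d(R)$, and put
\[
K=MR/\eps,\qquad 1\le p\le2,\qquad 1/p+1/q=1 .
\]
On our class, their Smoothing scheme gives $N=\tilde O(d^{1/4}K)$ and $T=\tilde O(d^{2/q}K^2)$, where a tilde hides logarithmic factors. Recent work still lists $d^{1/4}/\eps$ as the best iteration bound for this oracle \cite{abronin}, and its optimality as unknown \cite{survey}. For $p=2$, methods with polynomially many calls need $\tilde\Omega(\min\{K^2,\sqrt d\})$ iterations \cite{bubeck}. Inscribing a Euclidean ball in $B_p^d(R)$ gives at most $K^{2p/(4-p)}$ from this result. For $p=1$ that is $K^{2/3}$, the exponent also obtained for the $\ell_1$ setup in \cite{dg}.

We improve both sides. The upper bound holds on any convex set and depends on its Gaussian width
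\[
w(Q)=\E\max_{x\in Q}\ip Zx,\qquad Z\sim\mathcal N(0,I).
\]
The lower bound on iterations holds on every $\ell_p$ ball. The table shows the outcome for $Q=B_1^d(R)$ and $d\ge K^2$, without logarithms.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Iterations & Calls\\
\midrule
Two-point mirror descent \cite{shamir} & $K^2$ & $K^2$\\
Smoothing scheme \cite{source} & $d^{1/4}K$ & $K^2$\\
Methods of \cite{bgmm,mg}, with $d$ exact differences per subgradient & $K$ & $dK$\\
Theorem~\ref{th:lp} & $K$ & $K^2$\\
\midrule
Earlier lower bound for polynomially many calls & $K^{2/3}$ & \\
Theorems~\ref{th:iter} and~\ref{th:calls} & $K$ & $K^2$\\
\bottomrule
\end{tabular}
\end{center}
The next three sections state the results, and the Appendix proves them. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\|x\|_A^2=\ip{Ax}x$. The letters $c,C$ denote positive absolute constants.

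\section{Adaptive Smoothing Scheme}
The first ingredient is smoothing with a symmetric matrix $G\succ0$ in place of a radius:
\[
f_G(x)=\E f(x+GZ).
\]
\begin{theorem}[properties of $f_G$]\label{th:smooth}
The function $f_G$ is convex, smooth and $M$-Lipschitz. Moreover,
\begin{itemize}
\item $f\le f_G\le f+M\|G\|_F$ and $|f_G-f_{G'}|\le M\|G-G'\|_F$;
\item for all $x,y$ and every $H\succeq0$,
\[
f_G(x)\le f_G(y)+\ip{\nabla f_G(y)}{x-y}+\tfrac M2\|x-y\|^2_{(G+H)^{-1}}+2M\|H\|.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{ap:smooth}. The last inequality lets us use more smoothness than $f_G$ has, at a price that does not depend on $d$.

The second ingredient is the central difference of \cite{shamir}, taken along Gaussian directions. For $G\succeq\gamma I\succ0$ and independent standard Gaussian vectors $Z_i,u_i$, put
\begin{equation}\label{est}
\hat g=\frac1B\sum_{i=1}^B\frac{f(Y_i+\gamma u_i,\xi_i)-f(Y_i-\gamma u_i,\xi_i)}{2\gamma}\,u_i,
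\qquad Y_i=y+(G^2-\gamma^2I)^{1/2}Z_i ,
\end{equation}
using the values returned by the oracle. Write $\hat g=\nabla f_G(y)+\zeta+b$, where $b$ is the contribution of the adversarial errors.

\begin{theorem}[properties of $\hat g$]\label{th:est}
We have $\E\zeta=0$, and the following bounds hold.
\begin{itemize}
\item Let $V\subset B_2^d(r)$ be finite, let $\ell=\ln\max\{2,|V|\}$, and let $\nu$ be a distribution on $V$. For $\kappa>0$, $T\ge1$ and $\Lambda=\sqrt{2\ln(eT)}$,
\[
\E\max_\mu\Big\{\sum_{v\in V}(\nu_v-\mu_v)\ip\zeta v-\kappa\KL(\mu\|\nu)\Big\}
\le\frac{8\Lambda^2M^2r^2}{\kappa B}+\frac{13\Lambda Mr\sqrt\ell}{\sqrt T},
\]
where $\mu$ ranges over distributions on $V$.
\item For compact $X$, \ $\E\max_{x\in X}|\ip bx|\le\frac\Delta\gamma\big(\max_{x\in X}\|x\|+2w(X)/\sqrt B\big)$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{ap:est}.

The third ingredient describes the feasible set. A \emph{representation} of $Q$ consists of nonempty finite sets $V_j\subset B_2^d(r_j)$ with $r_j>0$, $j=1,\dots,J$, an index $0\le J_0\le J$, and numbers $r,\delta\ge0$. We require that for every $x\in Q$ there are $v_j\in\conv V_j$ with
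\[
\Big\|x-\sum_jv_j\Big\|\le\delta,\qquad\Big\|\sum_{j>J_0}v_j\Big\|\le r .
\]
The smoothing will adapt to the first $J_0$ sets. Put
\[
\ell_j=\ln\max\{2,|V_j|\},\quad\omega_j=\frac{r_j}{\sqrt{\ell_j}},\quad
\Gamma_0=\sum_{j\le J_0}r_j\sqrt{\ell_j},\quad\Gamma=\sum_{j\le J}r_j\sqrt{\ell_j}.
\]
Let $\mu=(\mu^1,\dots,\mu^J)$ be a tuple of distributions on $V_1,\dots,V_J$. Let $z'(\mu)$ and $z''(\mu)$ be the sums of their means over $j\le J_0$ and over $j>J_0$, and let $z=z'+z''$. Define
\begin{gather*}
\mathcal M=\{\mu:z(\mu)\in Q+B_2^d(\delta)\},\qquad
S(\mu)=\sum_{j\le J_0}\frac1{\omega_j}\sum_{v\in V_j}\mu^j_v\,vv^\top,\\
\mathcal H_0(\mu,\nu)=\sum_{j\le J_0}\omega_j\KL(\mu^j\|\nu^j),\qquad
\mathcal H(\mu,\nu)=\sum_{j\le J}\omega_j\KL(\mu^j\|\nu^j).
\end{gather*}
Note that $S(\mu)\succeq0$ and $\tr S(\mu)\le\Gamma_0$.

We can now give the \emph{Adaptive smoothing scheme}. Choose integers $N,B\ge1$ and numbers $\gamma,\eta>0$. Set
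\begin{gather*}
T=NB,\quad\lambda=\eta+N\gamma,\quad L=1+2\ln\big(1+(N+1)\Gamma_0/\lambda\big),\quad\Lambda=\sqrt{2\ln(eT)},\\
\beta=3\Lambda MN/\sqrt T,\qquad a_t=t/N,\qquad A_t=a_1+\dots+a_t .
\end{gather*}
With $\bar\mu$ the tuple of uniform distributions, the prox-function and its Bregman divergence are
\begin{align*}
\psi(\mu)&=22LM\,\mathcal H_0(\mu,\bar\mu)+\beta\mathcal H(\mu,\bar\mu)+\tfrac{2M}\lambda\|z''(\mu)\|^2,\\
\mathcal D(\mu,\nu)&=22LM\,\mathcal H_0(\mu,\nu)+\beta\mathcal H(\mu,\nu)+\tfrac{2M}\lambda\|z''(\mu)-z''(\nu)\|^2 .
\end{align*}
Start from $\mu_0=\arg\min_{\mathcal M}\psi$, $x_0=z_0=z(\mu_0)$ and $P_0=\lambda I+S(\mu_0)$. The smoothing matrix is always $G_t=(P_t-\eta I)/N\succeq\gamma I$. For $t=1,\dots,N$:
\begin{enumerate}
\item Compute $\hat g_t$ by \eqref{est} with $G=G_{t-1}$ at the point $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
\item Let $(\mu_t,P_t)$ be a saddle point of the convex-concave problem
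\begin{equation}\label{step}
\min_{\mu\in\mathcal M}\ \max_{P\succeq P_{t-1}}\
a_t\ip{\hat g_t}{z(\mu)}+\mathcal D(\mu,\mu_{t-1})+5M\tr\big[S(\mu)(\log P-\log P_{t-1})-P\big].
\end{equation}
\item Put $z_t=z(\mu_t)$ and $x_t=(A_{t-1}x_{t-1}+a_tz_t)/A_t$.
\end{enumerate}
The output $\hat x$ is the Euclidean projection of $x_N$ onto $Q$. Only the first step calls the oracle.

The trace term in \eqref{step} has two effects. Maximizing over $P$ enlarges the smoothing in the directions in which $z_t$ can move quickly. Minimizing over $\mu$ produces a negative term that pays for the resulting change of the smoothed objective. The total cost of this payment is logarithmic, because the increments of $\log P$ telescope.

\begin{theorem}\label{th:main}
Let $\Pi=\tr(P_N-P_0)\ge0$. The Adaptive smoothing scheme satisfies
\begin{multline}\label{main}
\E f(\hat x)-f_*+\frac MN\E\Pi\le2M\delta+M\gamma\sqrt d+4M\eta+\frac{54LM\Gamma_0}N+\frac{4Mr^2}{N\lambda}\\
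+\frac{38\Lambda M\Gamma}{\sqrt T}+\frac\Delta\gamma\Big(D+2\delta+\frac{6\Gamma}{\sqrt B}\Big).
\end{multline}
In particular, if $\delta\le\eps/(14M)$, it reaches accuracy $\eps$ with
\[
N=\tilde O\Big(\frac{M\Gamma_0}\eps\Big)+O\Big(1+\min\Big\{\frac{M^2r^2}{\eps^2},\frac{d^{1/4}Mr}\eps\Big\}\Big),\qquad
T=\tilde O\Big(N+\frac{M^2\Gamma^2}{\eps^2}\Big),
\]
provided that $\Delta\le c\eps^2/\big(\sqrt d\,(MD+\eps\sqrt N)\big)$.
\end{theorem}
The proof is in Appendix~\ref{ap:main}.

\begin{remark}
The queries stay close to $Q$. We have $\|G_t\|_F\le\gamma\sqrt d+(\Gamma_0+\Pi)/N$ for all $t$, and by \eqref{main} the right side has expectation $O(\eps/M)$. Markov's inequality and Gaussian concentration show that, with probability $0.99$, all queries lie within $O(\Lambda\eps/M)$ of $Q$.
\end{remark}

We now compare the scheme with related work. First, its outer loop is the accelerated stochastic method of \cite{lan}, which \cite{dbw,source} combine with a smoothing distribution chosen in advance. The authors of \cite{dbw} ask whether the resulting dimension factor can be avoided. Second, for \emph{exact subgradients}, $\tilde O(K^p)$ steps suffice on $B_p^d(R)$ by \cite{bgmm,mg}. The bundle reduction of \cite{mg} and the Steiner point bound of \cite{chasing} also give $\tilde O(Mw(Q)/\eps)$ such steps on a general set. These are the closest upper bounds, but they need valid cuts. Our scheme has the same iteration count with stochastic gradient estimates whose error can be far larger than the gradient. Third, negative terms created by a changing regularizer are a known device in online learning \cite{corral}, and increasing matrix preconditioners appear in \cite{adagrad}. Here these ideas are used to pay for a changing smoothing distribution.

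\section{Applications of the Adaptive Smoothing Scheme}
\subsection{Arbitrary Convex Sets}
Dudley's chaining provides a representation of any $Q$.
\begin{theorem}\label{th:any}
Let $w=w(Q)$, $\eps\le MD$ and $\Delta\le c\eps^2/(MD\sqrt d)$. Problem \eqref{problem} can be solved with accuracy $\eps$ using
\[
N=\tilde O\Big(\min\Big\{\frac{Mw}\eps,\ \frac{d^{1/4}MD}\eps,\ \frac{M^2D^2}{\eps^2}\Big\}\Big),\qquad
T=\tilde O\Big(\frac{M^2w^2}{\eps^2}\Big).
\]
The hidden factors are powers of $\ln(2+Mw/\eps)$ only.
\end{theorem}
The proof is in Appendix~\ref{ap:appl}. The admissible noise level is the one obtained in \cite{source}. For example, on the convex hull of any $m\ge2$ points of norm at most $R$ we have $w\le R\sqrt{2\ln m}$, so neither bound depends on $d$.

\subsection{Problems on $\ell_p$ Balls}
In statements about $\ell_p$ balls, hidden constants may depend on $p$. For $p=2$ we read $K^{2p/(2-p)}$ as $+\infty$.
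\begin{theorem}\label{th:lp}
Let $Q\subset B_p^d(R)$ and $K\ge1$. Problem \eqref{problem} can be solved with accuracy $\eps$ using
\[
N=\tilde O\big(\min\{K^p,\ d^{1/(2q)}K\}\big),\qquad
T=\tilde O\big(\min\{K^{2p/(2-p)},\ d^{2/q}K^2\}\big),
\]
with admissible noise level $\tilde\Omega(\eps^2/(MR\sqrt d))$. The matrices $P_t$ can be taken diagonal, and \eqref{step} reduces to a convex minimization in $4d$ variables.
\end{theorem}
The proof is in Appendix~\ref{ap:appl}. The iteration bound of \cite{source} has the finer form $d^{1/4}\sqrt{M_pM}R/\eps$, where $M_p$ is a Lipschitz constant in the $p$-norm. One may always take $M\le d^{1/p-1/2}M_p$, and then this expression is at least $d^{1/(2q)}K$. So Theorem~\ref{th:lp} is never worse, up to logarithms. For $p<2$ and large $d$ it removes the polynomial dependence on $d$ from both criteria.

\section{Lower Bounds}
\subsection{Iteration Complexity}
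\begin{theorem}\label{th:iter}
Let $Q=B_p^d(R)$, $1\le p\le2$. Suppose a randomized method with $N$ iterations and $T\ge1$ calls has accuracy $\eps$ on all deterministic convex $M$-Lipschitz functions. Then
\[
N+1\ge\frac{\min\{K^p,\sqrt d\}}{400\,s^7},\qquad s=\lceil\log_2(60\,Td^2)\rceil .
\]
This holds even if $\Delta=0$, the queries may lie anywhere in $\R^d$, and the oracle also returns a subgradient at each queried point.
\end{theorem}
The proof is in Appendix~\ref{ap:iter}. As in \cite{nem,bs,dg}, the hard function is a maximum of pieces that must be discovered in order. For $p<2$ we need the hidden directions to be sparse, so that their sum has small $p$-norm. This is the difficulty: one batch can test every coordinate, which normally exposes sparse directions at once.

We hide the future directions in nested random sets of coordinates. A set holding $k$ directions has about $k^2$ coordinates. Each piece carries a seminorm on these sets that dominates all later pieces at any point chosen in advance. Only logarithmically many sets are present at a time, so the Lipschitz constant stays small. To keep the seminorms from raising the optimal value, we delete slopes that a method is unlikely to find. This last idea comes from the wall function of \cite{bubeck}, which was adapted to $p\ge2$ in \cite{nie}.

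\subsection{Oracle Complexity}
\begin{theorem}\label{th:calls}
Let $\Delta=0$. Every method with accuracy $\eps$ obeys the following bounds, whatever its number of iterations.
\begin{enumerate}
\item[(i)] For any $Q$ with $w=w(Q)$ and $\eps\le cMw/(\sqrt d\ln^2(2d))$, we have $T\ge cM^2w^2/(\eps^2\ln^4(2d))$.
\item[(ii)] For $Q=B_p^d(R)$ and $K\ge C$, we have $T=\Omega(\min\{K^{2p/(2-p)},d^{2/q}K^2\})$.
\item[(iii)] If also $p<2$ and $d\ge K^{2p/(2-p)}$, then (ii) holds already for deterministic objectives.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:calls}. It uses Gaussian linear noise, as \cite{djww} does on balls, together with a standard dimension-halving argument from convex geometry \cite{pisier}.

\section{Discussion}
\subsection{Both Criteria at Once}
Let $Q=B_p^d(R)$ and $d\ge K^{2p}$. Up to logarithms, the method of Theorem~\ref{th:lp} makes the fewest calls among all methods, and the fewest iterations among all methods with polynomially many calls. The authors of \cite{source} argued that good iteration complexity need not cost extra calls. In this range the same is true of the \emph{optimal} iteration complexity. The case $p=1$ also shows that the term $Mw/\eps$ in Theorem~\ref{th:any} cannot be replaced by a smaller power of itself.

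For $1<p\le2$ the threshold $d=K^{2p}$ is sharp. Above it, parallel queries do not improve on the sequential first-order rate $K^p$ of \cite{bgmm,mg}. Below it they do, since $d^{1/(2q)}K=K^p(d/K^{2p})^{1/(2q)}$.

\subsection{Limitations}
We do not determine the iteration complexity for $d<K^{2p}$. At high accuracy, ball acceleration with subgradients needs only $\tilde O(d^{1/3}K^{2/3})$ iterations \cite{bubeck,resque}, which is below our bound. On a general set our representation can be exponentially large, so Theorem~\ref{th:any} bounds calls and iterations but not arithmetic cost.

\section*{Conclusion}
Learning the smoothing matrix replaces the dimension by the Gaussian width in both criteria. On any convex set, $\tilde O(M^2w^2/\eps^2)$ calls suffice, and they fit into about the square root of that many iterations. On high-dimensional $\ell_p$ balls, matching lower bounds settle the two-criteria problem of \cite{source} up to logarithms. It remains to find an efficient implementation on general sets and an analogue for saddle-point problems.

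\appendix
\section{Appendix}
The standard probabilistic inequalities used below can be found in \cite{blm}.

\subsection{Proof of Theorem \ref{th:smooth}}\label{ap:smooth}
Gaussian convolution preserves convexity and the Lipschitz constant. The first item follows from Jensen's inequality and $\E\|AZ\|\le\|A\|_F$.

Differentiating the Gaussian density gives $\nabla^2f_G(x)\,G=\E[\nabla f(x+GZ)Z^\top]$, a matrix of operator norm at most $M$. It is similar to the symmetric matrix $G^{1/2}\nabla^2f_G(x)G^{1/2}$. Hence $\nabla^2f_G\preceq MG^{-1}$.

Write $x-y=(G+H)\theta$ and $g=\nabla f_G(y)$. Then
\[
f_G(x)\le f_G(y+G\theta)+M\|H\theta\|\le f_G(y)+\ip g{x-y}+\tfrac M2\|\theta\|_G^2+2M\|H\theta\|.
\]
Finally, $2\|H\theta\|\le2\|H\|^{1/2}\|\theta\|_H\le\frac12\|\theta\|_H^2+2\|H\|$, and $\|\theta\|^2_{G+H}=\|x-y\|^2_{(G+H)^{-1}}$. \qed

\subsection{Proof of Theorem \ref{th:est}}\label{ap:est}
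Let $\chi_i$ be the difference quotient in \eqref{est} computed with exact values, and let $M_i=M(\xi_i)$. Gaussian integration by parts gives $\E\chi_iu_i=\E\nabla f(Y_i+\gamma u_i)=\nabla f_G(y)$. So $\E\zeta=0$.

Put $\bar v=\sum_v\nu_vv$. The maximum in the first item equals
\[
\phi(\zeta)=\kappa\ln\sum_v\nu_v\exp\big(\ip\zeta{\bar v-v}/\kappa\big).
\]
This function is convex, and $\phi(\zeta+\zeta')\le\phi(\zeta)+\max_v\ip{\zeta'}{\bar v-v}$. Split $\chi_i=\chi_i'+\chi_i''$, where $\chi_i'=\chi_i\mathbf 1\{|\chi_i|\le\Lambda M_i\}$. Symmetrization with independent signs $\sigma_i$ gives
\begin{equation}\label{symm}
\E\phi(\zeta)\le\E\phi\Big(\frac2B\sum_i\sigma_i\chi_i'u_i\Big)+2\,\E\Big[|\chi_1''|\max_v|\ip{u_1}{\bar v-v}|\Big].
\end{equation}

The function $(c_i)\mapsto\E_\sigma\phi(\sum_i\sigma_ic_iu_i)$ is convex and even in each $c_i$, hence nondecreasing in $|c_i|$. So we may replace $\chi_i'$ by $\Lambda M_i$ in the first term of \eqref{symm}. Given the $M_i$, the argument of $\phi$ is then $\mathcal N(0,\rho^2I)$ with $\rho^2=4\Lambda^2\sum_iM_i^2/B^2$. By Jensen's inequality and $\|\bar v-v\|\le2r$, the expectation of $\phi$ is at most $2\rho^2r^2/\kappa$. Averaging gives $8\Lambda^2M^2r^2/(\kappa B)$.

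Given $(Z_1,\xi_1)$, the quotient $\chi_1$ is an odd $M_1$-Lipschitz function of $u_1$. Thus $|\chi_1|>tM_1$ has conditional probability at most $2e^{-t^2/2}$, and
\[
\E(\chi_1'')^2\le(2\Lambda^2+4)e^{-\Lambda^2/2}M^2\le4\Lambda^2M^2/(eT).
\]
A union bound gives $\E\max_v\ip{u_1}{\bar v-v}^2\le4r^2(2\ln(2|V|)+2)\le28r^2\ell$. By Cauchy--Schwarz, the second term of \eqref{symm} is at most $13\Lambda Mr\sqrt{\ell/T}$.

For the last item, $|\ip bx|\le\frac\Delta{\gamma B}\sum_i|\ip{u_i}x|$. By symmetrization and the contraction inequality,
\[
\E\max_{x\in X}\frac1B\sum_i|\ip{u_i}x|\le\max_{x\in X}\|x\|+\frac2B\E\max_{x\in X}\sum_i\sigma_i\ip{u_i}x .
\]
The last term equals $2w(X)/\sqrt B$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
\textbf{The steps are well defined.} Discard the coordinates of $\mu$ that vanish on all of $\mathcal M$. The other coordinates of each $\mu_t$ are positive, because the entropy has infinite slope at zero. So $\psi$ is differentiable at the iterates. The objective in \eqref{step} is continuous and convex in $\mu$ on the compact set $\mathcal M$. It is concave in $P$, since the matrix logarithm is operator concave, and tends to $-\infty$ uniformly in $\mu$ as $\tr P\to\infty$. Hence a saddle point exists.

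Put $S_t=S(\mu_t)$, $W_t=\log P_t-\log P_{t-1}$ and $\pi_t=\tr(P_t-P_{t-1})$.

\begin{lemma}\label{lem:P}
We have $\pi_t\le\tr(S_tW_t)$ for $t\ge1$. For $0\le t\le N$, we have $\lambda I\preceq P_t\preceq\lambda e^{L-1}I$ and $S_t\preceq eLP_t$.
\end{lemma}
\begin{proof}
Comparing $P_t$ with the feasible choice $P=P_{t-1}$ gives the first claim.

Let $x=\|P_N\|/\lambda\ge1$ and $a=\Gamma_0/\lambda$. Since $W_t\preceq(\ln x)I$, we get $\pi_t\le\Gamma_0\ln x$. Therefore
\[
x\le1+a+Na\ln x\le(1+(N+1)a)\sqrt x,
\]
and $\ln x\le L-1$. This is the second claim.

The third claim is clear for $t=0$. For $t\ge1$ write $P=P_t$ and $S=S_t$. The gradient of $P\mapsto\tr(S\log P)$ is
\[
X=\int_0^\infty(P+\tau I)^{-1}S(P+\tau I)^{-1}d\tau\succeq0 .
\]
Every positive semidefinite direction is feasible at $P$, so optimality gives $X\preceq I$. In an eigenbasis of $P$ with eigenvalues $p_i$, we have $X_{ij}=S_{ij}(\ln p_i-\ln p_j)/(p_i-p_j)$, read as $S_{ij}/p_i$ when $p_i=p_j$. Equivalently,
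\[
S=\int_0^1P^\tau XP^{1-\tau}d\tau .
\]
Split $\R^d$ into at most $L$ spectral subspaces of $P$, the $k$-th having eigenvalues in $[\lambda e^k,\lambda e^{k+1})$. For $\theta_k$ in the $k$-th subspace, the last formula gives $\|\theta_k\|_S^2\le\lambda e^{k+1}\|\theta_k\|^2\le e\|\theta_k\|_P^2$. For $\theta=\sum_k\theta_k$ we obtain $\|\theta\|_S^2\le L\sum_k\|\theta_k\|_S^2\le eL\|\theta\|_P^2$.
\end{proof}

\textbf{Movement of $z_t$.} Distributions satisfy $\sum_v(\sqrt{\mu_v}-\sqrt{\nu_v})^2\le\KL(\mu\|\nu)$. Factor $\mu_v-\nu_v$ as a difference of squares and apply Cauchy--Schwarz with the weights $\omega_j$. For every $\theta$ this gives
\[
\ip\theta{z'(\mu_t)-z'(\mu_{t-1})}^2\le2\mathcal H_0(\mu_t,\mu_{t-1})\|\theta\|^2_{S_t+S_{t-1}}\le4eL\,\mathcal H_0(\mu_t,\mu_{t-1})\|\theta\|^2_{P_t}.
\]
Thus $\|z'(\mu_t)-z'(\mu_{t-1})\|^2_{P_t^{-1}}\le4eL\,\mathcal H_0(\mu_t,\mu_{t-1})$. Using $P_t\succeq\lambda I$ for the part $z''$, and $8e<22$, we get
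\begin{equation}\label{move}
M\|z_t-z_{t-1}\|^2_{P_t^{-1}}\le\mathcal D(\mu_t,\mu_{t-1})-\beta\mathcal H(\mu_t,\mu_{t-1}).
\end{equation}

\textbf{The mirror step.} Represent a minimizer of \eqref{problem} by $\mu_*\in\mathcal M$, and put $z_*=z(\mu_*)$. Then $f(z_*)\le f_*+M\delta$ and
\[
\mathcal D(\mu_*,\mu_0)\le\psi(\mu_*)\le22LM\Gamma_0+\beta\Gamma+2Mr^2/\lambda .
\]
With $P=P_t$ fixed, $\mu_t$ minimizes a linear function plus $\mathcal D(\cdot,\mu_{t-1})$. The three-point inequality reads
\[
a_t\ip{\hat g_t}{z_t-z_*}+5M\tr[(S_t-S(\mu_*))W_t]\le\mathcal D(\mu_*,\mu_{t-1})-\mathcal D(\mu_*,\mu_t)-\mathcal D(\mu_t,\mu_{t-1}).
\]
By Lemma~\ref{lem:P}, $\sum_t\tr(S_tW_t)\ge\Pi$ and $\sum_tW_t\preceq(L-1)I$. Summing over $t$ gives
\begin{equation}\label{regret}
\sum_t\big[a_t\ip{\hat g_t}{z_t-z_*}+\mathcal D(\mu_t,\mu_{t-1})\big]+5M\Pi\le(27L-5)M\Gamma_0+\beta\Gamma+2Mr^2/\lambda .
\end{equation}

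\textbf{The accelerated step.} Let $F_t=f_{G_t}$ and $g_t=\nabla F_{t-1}(y_t)$. Apply Theorem~\ref{th:smooth} with $G=G_{t-1}$ and $H=(\eta I+P_t-P_{t-1})/N$. Here $G+H=P_t/N$, $\|H\|\le(\eta+\pi_t)/N$ and $\|G_t-G_{t-1}\|_F\le\pi_t/N$. Hence
\[
F_t(x_t)\le F_{t-1}(y_t)+\ip{g_t}{x_t-y_t}+\frac{MN}2\|x_t-y_t\|^2_{P_t^{-1}}+\frac{M(2\eta+3\pi_t)}N .
\]
We have $x_t-y_t=a_t(z_t-z_{t-1})/A_t$, $a_t^2/A_t\le2/N$ and $A_t\le N$. Multiply by $A_t$ and use the convexity of $F_{t-1}$:
\begin{multline*}
A_tF_t(x_t)\le A_{t-1}F_{t-1}(x_{t-1})+a_tF_{t-1}(z_*)+a_t\ip{g_t}{z_t-z_*}\\
+M\|z_t-z_{t-1}\|^2_{P_t^{-1}}+2M\eta+3M\pi_t .
\end{multline*}
Also $f\le F_N$ and $F_{t-1}(z_*)\le f(z_*)+M\gamma\sqrt d+M(\Gamma_0+\Pi)/N$. Sum over $t$ and insert \eqref{move} and \eqref{regret}:
\begin{multline}\label{path}
A_N(f(x_N)-f(z_*))+M\Pi\le A_NM\gamma\sqrt d+2NM\eta+27LM\Gamma_0+2Mr^2/\lambda\\
+\beta\Gamma+\sum_t\big[a_t\ip{\zeta_t+b_t}{z_*-z_t}-\beta\mathcal H(\mu_t,\mu_{t-1})\big].
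\end{multline}

\textbf{The errors.} The terms $\ip{\zeta_t}{z_*-z_{t-1}}$ have mean zero. To bound $a_t\ip{\zeta_t}{z_{t-1}-z_t}-\beta\mathcal H(\mu_t,\mu_{t-1})$, apply Theorem~\ref{th:est} conditionally on the past to each $V_j$, with $\nu=\mu^j_{t-1}$ and $\kappa=\beta\omega_j$. The factor $a_t\le1$ can be dropped, since $\phi$ is convex and nonnegative with $\phi(0)=0$. Together with $\beta\Gamma$, these terms have total expectation at most
\[
\beta\Gamma+\frac{8\Lambda^2M^2N\Gamma}{\beta B}+\frac{13\Lambda MN\Gamma}{\sqrt T}\le\frac{19\Lambda MN\Gamma}{\sqrt T}.
\]
The vectors $z_*-z_t$ lie in $X=z(\mathcal M)-z(\mathcal M)\subset B_2^d(D+2\delta)$, and $w(X)\le2\sum_jw(V_j)\le2\sqrt2\,\Gamma$. So the terms with $b_t$ contribute at most $A_N\frac\Delta\gamma(D+2\delta+6\Gamma/\sqrt B)$.

Divide \eqref{path} by $A_N\in[N/2,N]$. Since $x_N\in Q+B_2^d(\delta)$, we have $f(\hat x)\le f(x_N)+M\delta$, and \eqref{main} follows.

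\textbf{Parameters.} Take $\gamma=\eps/(7M\sqrt d)$ and $\eta=\eps/(28M)$. The first three terms on the right of \eqref{main} are then at most $\eps/7$ each. Since $\lambda\ge\max\{\eta,N\gamma\}$, the stated $N$ does the same for the next two. Take the least $B$ for which the sixth term is at most $\eps/7$. This gives the stated $T$ and $\Gamma/\sqrt B\le\eps\sqrt N/M$. The condition on $\Delta$ bounds the last term. \qed

\subsection{Proofs of Theorems \ref{th:any} and \ref{th:lp}}\label{ap:appl}
\textbf{Arbitrary sets.} Translate so that $0\in Q$, and let $J=\lceil\log_2(14MD/\eps)\rceil$. Put $Q_0=\{0\}$. For $1\le j\le J$ let $Q_j$ be a maximal $2^{-j}D$-separated subset of $Q$. Assign to each point of $Q_j$ a nearest point of $Q_{j-1}$, and let $V_j$ be the set of the resulting differences. We may take $r_j=2^{1-j}D$. Every point of $Q_J$ belongs to $V_1+\dots+V_J$, so this is a representation with $\delta=2^{-J}D$.

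Sudakov's inequality states that $2^{-j}D\sqrt{\ln|Q_j|}\le Cw$. Also $D\le\sqrt{2\pi}\,w$. Hence $\Gamma\le CJw$. Apply Theorem~\ref{th:main} with $(J_0,r)=(J,0)$ or with $(J_0,r)=(0,D)$, whichever gives fewer iterations. The second option ensures $\eps\sqrt N=O(MD)$, which gives the noise level. \qed

\medskip\noindent
\textbf{$\ell_p$ balls.} We use the classical split into large and small coordinates, as \cite{mg} does. Let $x^{[k]}$ keep the $k$ coordinates of $x\in B_p^d(R)$ that are largest in absolute value. The other coordinates are at most $Rk^{-1/p}$ in absolute value, so
\[
\|x^{[k]}\|_1\le k^{1/q}R,\qquad\|x-x^{[k]}\|\le k^{1/2-1/p}R .
\]
Take $k_1=\lceil\min\{K^p,\sqrt d\}\rceil$ and $k_2=\min\{d,\lceil(14K)^{2p/(2-p)}\rceil\}\ge k_1$. Let $J=2$, $J_0=1$ and $V_j=\{\pm k_j^{1/q}Re_i:i\le d\}$. The vectors $v_1=x^{[k_1]}$ and $v_2=x^{[k_2]}-x^{[k_1]}$ give a representation with
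\[
\Gamma_0=k_1^{1/q}R\sqrt{\ln(2d)},\quad\Gamma\le2k_2^{1/q}R\sqrt{\ln(2d)},\quad r=k_1^{1/2-1/p}R,\quad\delta=\eps/(14M).
\]
If $K^p\le\sqrt d$, then $M\Gamma_0/\eps$ and $M^2r^2/\eps^2$ are $\tilde O(K^p)$. Otherwise $M\Gamma_0/\eps$ and $d^{1/4}Mr/\eps$ are $\tilde O(d^{1/(2q)}K)$. Theorem~\ref{th:main} gives the stated $N$ and $T=\tilde O(k_2^{2/q}K^2)$. The noise level follows from $D\le2R$ and $N=\tilde O(K^2)$.

Here $S=S(\mu)$ is diagonal. If $P_{t-1}$ is diagonal, let $P$ be the entrywise maximum of $P_{t-1}$ and $S$. Then $SP^{-1}\preceq I$ and $\tr[(I-SP^{-1})(P-P_{t-1})]=0$. These are sufficient optimality conditions for the inner problem in \eqref{step}, which is therefore solved in closed form. \qed

\subsection{Proof of Theorem \ref{th:iter}}\label{ap:iter}
Put $m=4s^6$ and $\bar n=\min\{(K/(7\sqrt m))^p,\sqrt{d/m}\}$. Then $\bar n\ge\min\{K^p,\sqrt d\}/(196s^6)$. If $\bar n<1$, there is nothing to prove. Otherwise let $n=2^{h_0}$ be the largest power of two not exceeding $\bar n$. It suffices to show that a method with $(N+1)s\le n$ cannot have accuracy $\eps$. So assume this inequality. Note that $mn^2\le d$ and $h_0+2\le s\le n$.

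\textbf{Hidden directions.} A \emph{box of height} $h$ is a set of $m4^h$ coordinates. At time $0$ there is one box, of height $h_0$. At each time $t=1,\dots,n$ we do the following.
\begin{itemize}
\item Remove the box $E$ of least height, and call this height $h$.
\item Choose uniformly at random disjoint sets $E_{-1},E_0,\dots,E_{h-1}\subset E$, with $|E_{-1}|=m$ and $|E_i|=m4^i$ for $i\ge0$. Add $E_0,\dots,E_{h-1}$ to the boxes.
\item Let $\sigma_t$ have independent uniform signs on $E_{-1}$ and zeros elsewhere.
\end{itemize}
After time $t$ the boxes are disjoint, and their heights are the positions of the ones in the binary expansion of $n-t$. The supports of $\sigma_1,\dots,\sigma_t$ are disjoint from one another and from these boxes. Let $\mathcal F_t$ be generated by the choices up to time $t$.

Write $x_E$ for the restriction of $x$ to $E$. For $h\ge-1$ put $\theta_h=(h+2)^2\sqrt{2s}$ and
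\[
\Psi_h(x)=\max\{\ip yx:\|y\|_\infty\le1,\ \|y\|\le\theta_h\}.
\]
These are the interpolation norms that describe the tails of Rademacher sums \cite{ms}. Let $U_t$ be the set of vectors $y$ that are supported on the boxes present after time $t$ and satisfy $\|y\|_\infty\le1$ and $\|y_E\|\le\theta_h$ for each such box $E$ of height $h$. Define the seminorm
\[
\Phi_t(x)=\max_{y\in U_t}\ip yx=\sum_{\text{boxes }E}\Psi_{\mathrm{height}(E)}(x_E).
\]
The heights are distinct and $\sum_{h=0}^{h_0}\theta_h^2\le2s^6=m/2$. Therefore
\begin{equation}\label{small}
\|y\|^2\le m/2\quad\text{and}\quad\Phi_t(y)\le m/2\qquad\text{for all }y\in U_t .
\end{equation}
Call a vector $x$ \emph{typical at time} $t$ if
\begin{equation}\label{typ}
\Phi_t(x)+|\ip{\sigma_t}x|\le\Phi_{t-1}(x).
\end{equation}

\begin{lemma}\label{lem:typ}
An $\mathcal F_{t-1}$-measurable vector is typical at time $t$ with conditional probability at least $1-(h_0+3)e^{-s}$.
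\end{lemma}
\begin{proof}
Condition on $\mathcal F_{t-1}$. Let $E$ be the box to be removed, and $h$ its height. We must show that
\begin{equation}\label{local}
|\ip{\sigma_t}x|+\sum_{i=0}^{h-1}\Psi_i(x_{E_i})\le\Psi_h(x_E).
\end{equation}
First we find a decomposition $x_E=a+\rho g$ with
\[
\rho\ge0,\quad\|g\|_\infty\le1,\quad\|g\|\le\theta_h,\quad\Psi_h(x_E)\ge\|a\|_1+\rho\theta_h^2 .
\]
If $x_E$ has at most $\theta_h^2$ nonzero entries, take $a=x_E$, $\rho=0$ and $g=0$. Otherwise choose $\rho>0$ so that $g_j=\sign(x_j)\min\{1,|x_j|/\rho\}$, $j\in E$, has norm $\theta_h$. Then $g_j=\sign a_j$ wherever $a_j\ne0$, so $\Psi_h(x_E)\ge\ip g{x_E}=\|a\|_1+\rho\theta_h^2$.

Each $E_i$ is a uniform subset of $E$ of its size. So $\|g_{E_i}\|^2$ is a sum of numbers in $[0,1]$ sampled without replacement, with mean $m_i\le\theta_h^2|E_i|/|E|$. Bernstein's inequality applies to such sums by \cite[Theorem 4]{hoeffding}. It gives $\|g_{E_i}\|^2\le m_i+\sqrt{2m_is}+s\le(\sqrt{m_i}+\sqrt s)^2$, except with probability $e^{-s}$. The sizes were chosen so that
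\[
\sum_{i=-1}^{h-1}\sqrt{|E_i|/|E|}=2^{-h}\Big(1+\sum_{i=0}^{h-1}2^i\Big)=1 .
\]
Thus $\sum_{i=-1}^{h-1}\|g_{E_i}\|\le\theta_h+(h+1)\sqrt s$, except with probability $(h+1)e^{-s}$. By Hoeffding's inequality, $|\ip{\sigma_t}g|\le\theta_{-1}\|g_{E_{-1}}\|$, except with probability $2e^{-s}$.

Outside these events, $|\ip{\sigma_t}x|\le\|a_{E_{-1}}\|_1+\rho\theta_{-1}\|g_{E_{-1}}\|$. We always have $\Psi_i(x_{E_i})\le\|a_{E_i}\|_1+\rho\theta_i\|g_{E_i}\|$. The $E_i$ are disjoint, so the left side of \eqref{local} is at most
\[
\|a\|_1+\rho\theta_{h-1}\big(\theta_h+(h+1)\sqrt s\big)\le\|a\|_1+\rho\theta_h^2 .
\]
The last step uses $\theta_{h-1}+(h+1)\sqrt s\le\theta_h$.
\end{proof}

\textbf{The function.} For $1\le t\le\tau\le n$, let $Y_t^\tau$ be the set of $y\in U_t$ that are typical at all times $t+1,\dots,\tau$. It is compact, contains $0$, and is determined by $\mathcal F_\tau$. Define
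\[
F^\tau(x)=\max_{1\le t\le\tau}\ \max_{y\in Y_t^\tau}\ip{\sigma_t+y}x,\qquad f=\frac M{\sqrt{2m}}F^n .
\]
By \eqref{small}, all slopes have squared norm at most $3m/2$. So $f$ is convex and $M$-Lipschitz. The oracle for $F^\tau$ returns the value and the subgradient $\sigma_t+y$ given by the lexicographically least maximizing pair $(t,y)$.

Let $y\in Y_t^n$. It is orthogonal to $\sigma_1,\dots,\sigma_t$. Summing \eqref{typ} gives $\sum_{i>t}|\ip{\sigma_i}y|\le\Phi_t(y)\le m/2$. Hence $\ip{\sigma_t+y}{\sum_i\sigma_i}\ge m/2$. The point $x_*=-R(nm)^{-1/p}\sum_i\sigma_i$ lies in $Q$, and so
\begin{equation}\label{opt}
f_*\le f(x_*)\le-\frac{MR\sqrt m}{2\sqrt2\,(nm)^{1/p}}\le-\frac{MR}{3\sqrt m\,n^{1/p}}\le-\frac73\eps .
\end{equation}

\begin{lemma}\label{lem:hide}
Let $s\le\tau\le n$, and let $x$ be $\mathcal F_{\tau-s}$-measurable. With conditional probability at least $1-10n^32^{-s}$, the oracles for $F^\tau$ and $F^n$ give the same answer at $x$, and $F^n(x)\ge0$.
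\end{lemma}
\begin{proof}
Let $(t^\circ,y^\circ)$ be the least maximizing pair for $F^\tau(x)$; it is $\mathcal F_\tau$-measurable. For $\tau-s<t\le\tau$, let $y_t$ be the least maximizer of $\ip yx$ over $U_t$; it is $\mathcal F_t$-measurable. Consider the following events.
\begin{enumerate}
\item[(a)] $x$ is typical at all times after $\tau-s$, $y^\circ$ at all times after $\tau$, and each $y_t$ at all times after $t$.
\item[(b)] $\ip{\sigma_t}x\ge0$ for some $t\in(\tau-s,\tau]$.
\end{enumerate}
By Lemma~\ref{lem:typ}, (a) fails with probability at most $(s+2)n(h_0+3)e^{-s}\le9n^32^{-s}$. Each $\sigma_t$ is symmetric given $\mathcal F_{t-1}$, so (b) fails with probability at most $2^{-s}$.

Suppose both hold, and take $t$ from (b). Since $y_t\in Y_t^\tau$,
\[
F^\tau(x)\ge\ip{\sigma_t}x+\Phi_t(x)\ge\Phi_t(x)\ge0 .
\]
For $i>\tau$ and $y\in U_i$, the typicality of $x$ gives
\[
\ip{\sigma_i+y}x\le|\ip{\sigma_i}x|+\Phi_i(x)\le\Phi_{i-1}(x)\le\Phi_t(x)\le F^\tau(x).
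\]
For $i\le\tau$ we have $Y_i^n\subset Y_i^\tau$. Hence $F^n(x)\le F^\tau(x)$. By (a), $y^\circ\in Y_{t^\circ}^n$, so equality holds and $(t^\circ,y^\circ)$ is maximizing for $F^n(x)$. A smaller maximizing pair would have first entry at most $\tau$, and would therefore be maximizing for $F^\tau(x)$ too. So no such pair exists, and the answers agree.
\end{proof}

\textbf{End of the proof.} Fix the random seed of the method, and regard its output as a query in iteration $N+1$. Consider the simulated run in which iteration $i$ is answered using $MF^{is}/\sqrt{2m}$. (On inconsistent answers the method may continue arbitrarily within its budgets.) In this run the queries of iteration $i$ are $\mathcal F_{(i-1)s}$-measurable. There are at most $2T+1\le3T$ query points in total. So the conclusion of Lemma~\ref{lem:hide} holds at all of them, except with probability $30Tn^32^{-s}\le1/2$.

On that event, induction on the iterations shows that the simulated and true runs coincide. In particular $f(\hat x)\ge0$. By \eqref{opt}, the error averaged over the seed and over $f$ is at least $7\eps/6$. Hence the expected error exceeds $\eps$ for some $f$. \qed

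\subsection{Proof of Theorem \ref{th:calls}}\label{ap:calls}
For a subspace $F$, let $\pr_F$ be the orthogonal projection onto $F$, and let $Z_F=\pr_FZ$.

\begin{lemma}\label{lem:stat}
Let $\dim F=k\ge1$, $y\in F$ and $\rho>0$. Suppose that $\Prob(y+\rho Z_F\in\pr_FQ)\ge2^{-k-1}$ and $\eps\le cM\rho\sqrt k$. Then accuracy $\eps$ requires $T\ge cM^2\rho^2k^2/\eps^2$.
\end{lemma}
\begin{proof}
Translate so that $y=0$. Put $b=\rho\sqrt k$, $c_0=1/40$ and $\kappa=4\eps/(c_0b)^2$. For $c$ small enough, $9\kappa b\le M/2$. Let $\varphi(x)=\frac\kappa2\|x\|^2$ for $\|x\|\le5b$, and $\varphi(x)=5\kappa b\|x\|-\frac{25}2\kappa b^2$ otherwise. Draw $\theta$ from the law of $\rho Z_F$ and set
\[
f(x,\xi)=\varphi(\pr_Fx)-\ip{\kappa\theta+\xi}x,\qquad\xi\sim\mathcal N\Big(0,\frac{M^2}{4k}I_F\Big).
\]
Call $\theta$ good if $\theta\in\pr_FQ$ and $\|\theta\|\le4b$. Since $\Prob(\|\theta\|>4b)\le e^{-6k}$, this has probability at least $2^{-k-2}$. For good $\theta$ the instance is admissible, with $M(\xi)=9\kappa b+\|\xi\|$. Its minimum over $Q$ is attained where $\pr_Fx=\theta$, and the error is at least $2\eps$ when $\|\pr_Fx-\theta\|\ge c_0b$. By Markov's inequality, a method with accuracy $\eps$ has
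\begin{equation}\label{succ}
\Prob(\|\pr_F\hat x-\theta\|<c_0b)\ge2^{-k-3}\ge16^{-k}.
\end{equation}

A call reveals the projection of $\kappa\theta+\xi$ onto a subspace of dimension at most two, chosen from the past. So the posterior of $\theta$ is Gaussian, and its precision matrix has trace at most $k/\rho^2+8Tk\kappa^2/M^2$. Suppose that $T\le M^2/(8\kappa^2\rho^2)$. Then the trace is at most $2k/\rho^2$, and by the AM--GM inequality the posterior density is at most $(\pi\rho^2)^{-k/2}$. A ball of radius $c_0b$ in $F$ has volume at most $(2\pi ec_0^2\rho^2)^{k/2}$. Its posterior probability is thus at most $(2ec_0^2)^{k/2}<16^{-k}$, contradicting \eqref{succ}. Hence $T>M^2/(8\kappa^2\rho^2)=c_0^4M^2\rho^2k^2/(128\eps^2)$.
\end{proof}

\textbf{Part (i).} We use the $MM^*$-estimate of Figiel, Tomczak-Jaegermann and Pisier \cite[Chapters 2 and 3]{pisier}. It states that, for an origin-symmetric convex body $X$ in an $n$-dimensional Euclidean space, some invertible linear map $A$ satisfies
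\[
w(AX)\cdot\E|Z|_{AX}\le Cn\ln(2n),
\]
where $|\cdot|_X$ is the norm with unit ball $X$. By rotation invariance, $A$ can be taken positive definite.

Let $X_0=Q-Q$. Let $E$ be an $n$-dimensional subspace of its span, and apply the estimate in $E$ to $X=\pr_EX_0$. Order the eigenvalues of $A$ as $a_1\ge\dots\ge a_n$, and put $j=\lceil n/2\rceil$. Let $U$ be spanned by the eigenvectors $1,\dots,j$, and $F$ by the eigenvectors $j,\dots,n$. The expectation of a convex function of a centered Gaussian vector increases with the covariance. Therefore $w(AX)\ge a_jw(\pr_UX_0)$ and $\E|Z_E|_{AX}\ge a_j^{-1}\E|Z_F|_X$. Since $\dim F\ge n/2$ and $X\cap F\subset\pr_FX_0$,
\[
w(\pr_UX_0)\cdot\E|Z_F|_{\pr_FX_0}\le C\dim F\,\ln(2d).
\]
Start with $E=\operatorname{span}X_0$, and repeatedly replace $E$ by $E\cap U^\perp$. This splits the span into at most $1+\log_2d$ subspaces $U$. Their widths $w(\pr_UX_0)$ sum to at least $w(X_0)=2w$. So for one of the subspaces $F$, of dimension $k$,
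\[
W:=\E|Z_F|_{\pr_FX_0}\le Ck\ln^2(2d)/w .
\]

Put $\rho=1/(4W)$ and $Q'=\pr_FQ$. By Markov's inequality, with probability at least $1/2$ we have $\rho Z_F=(v-v')/2$ for some $v,v'\in Q'$. In that case $y+\rho Z_F\in Q'$ for all $y\in(Q'+v')/2$, a subset of $Q'$ of relative volume $2^{-k}$. Averaging over $y\in Q'$ gives a point with $\Prob(y+\rho Z_F\in Q')\ge2^{-k-1}$. Since $\rho k\ge cw/\ln^2(2d)$ and $k\le d$, Lemma~\ref{lem:stat} proves (i).

\textbf{Part (ii).} Let $F$ be spanned by $k=\min\{d,\lfloor(c'K)^{2p/(2-p)}\rfloor\}$ coordinate vectors, where $c'$ is a small constant. Take $y=0$ and $\rho=Rk^{-1/p}/2$. Then $\E\|\rho Z_F\|_p\le R/2$, so $\rho Z_F\in Q$ with probability at least $1/2$. Also $M\rho\sqrt k\ge\eps/(2c')$. Lemma~\ref{lem:stat} gives $T\ge cK^2k^{2/q}$, which is (ii).

\textbf{Part (iii).} Let $k=\lfloor(K/4)^{2p/(2-p)}\rfloor\le d$ and $\rho=4\eps/M$. Draw $\theta$ uniformly from the sphere of radius $\rho$ in $\R^k\subset\R^d$. Then $\theta\in Q$. Put $f(x)=M\|x-\theta\|$. A value of $f$ reveals only $\ip x\theta$.

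If $T\le k/4$, the method learns the components of $\theta$ along at most $k/2$ adaptively chosen orthonormal directions. Given the answers, the remaining component $\theta^\perp$ is symmetric. By rotation invariance, $\E\|\theta^\perp\|^2\ge\rho^2/2$. Therefore
\[
\E f(\hat x)-f_*\ge M\E\|\theta^\perp\|\ge M\E\|\theta^\perp\|^2/\rho\ge2\eps .
\]
So $T>k/4$. \qed

\end{document}
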